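# SPOT: Breaking the $\epsilon^{-1}$ Round Barrier of Non-Convex Federated Learning in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-convex Federated Learning (FL) on $\mathbb R^d$, the STEM algorithm of Khanduri et al. reaches $\mathbb E\|\nabla f(x)\|^2\le\epsilon$ with $\tilde O(\epsilon^{-3/2})$ samples and $\tilde O(\epsilon^{-1})$ communication rounds. Later work removed the logarithms but kept both exponents. We show that, under the same assumptions, the round exponent can be lowered in every fixed dimension without raising the sample exponent. For $d\ge5$, our algorithm uses $O(\epsilon^{-3/2})$ samples and $\tilde O(\epsilon^{-1+1/(d-3)})$ rounds. For $d\le4$ it uses $O(\log(1/\epsilon))$ rounds, and for $d\le3$ its sample complexity falls to the near-optimal $\tilde O(\epsilon^{-1})$. With polynomially many workers, a polynomial saving remains when messages are on average as short as those of STEM. Finally, we prove that every randomized algorithm with $\tilde O(\epsilon^{-3/2})$ samples needs $\epsilon^{-1+92/d}$ rounds when $d>92$. At this sample budget, the optimal number of rounds is therefore $\epsilon^{-1+\Theta(1/d)}$.

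## 1 Introduction

In FL, $K$ worker nodes (WNs), coordinated by a server node (SN), look for a stationary point of

$$f(x)=\frac1K\sum_{k=1}^Kf^{(k)}(x),\qquad f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}f^{(k)}(x;\xi),\qquad x\in\mathbb R^d. \tag{1}$$

The two main costs are samples and communication rounds. Theorem 3.1 of Khanduri et al. [1] bounds them by $\tilde O(\epsilon^{-3/2})$ and $\tilde O(\epsilon^{-1})$, with linear speedup for $K\lesssim\epsilon^{-1/2}$. Those authors expect the round bound to be optimal and leave its precise characterization open.

The lower bounds behind this expectation use instances whose dimension grows with $1/\epsilon$. We ask what happens when the model dimension is fixed and the accuracy increases.

**Contributions.**

**1)** We propose the Stochastic Probe-and-Trap (SPOT) algorithm. Under the assumptions of [1], it reduces the number of rounds by a polynomial factor for every fixed $d$. For $d\le3$ it also reduces the number of samples by a polynomial factor. For $d\ge5$ it needs no heterogeneity bound, and its linear speedup extends beyond $K=\epsilon^{-1/2}$.

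**2)** We prove a lower bound in fixed dimension, for arbitrary randomized algorithms and any positive heterogeneity level. It shows that the order $1/d$ of the saving in the exponent is optimal.

| Work | Dimension | Samples | Rounds |
|---|---|---|---|
| STEM [1] | any | $\tilde O(\epsilon^{-3/2})$ | $\tilde O(\epsilon^{-1})$ |
| [2], [3] | any | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-1})$ |
| Trapping [11], noiseless values of $f$ | fixed | $O(\epsilon^{-(d-1)/2})$ | $O(\log\frac1\epsilon)$ |
| **SPOT** | $d\le3$ | $\tilde O(\epsilon^{-1})$ | $O(\log\frac1\epsilon)$ |
| **SPOT** | $d=4$ | $\tilde O(\epsilon^{-3/2})$ | $O(\log\frac1\epsilon)$ |
| **SPOT** | $d\ge5$ | $O(\epsilon^{-3/2})$ | $\tilde O(\epsilon^{-1+1/(d-3)})$ |
| **SPOT, short messages** | $d\ge5$ | $O(\epsilon^{-3/2})$ | $\tilde O(\epsilon^{-1}K^{-2/(d-1)})$ |
| **Lower bound** | $d>92$ | $\tilde O(\epsilon^{-3/2})$ | $\ge\epsilon^{-1+92/d}$ |

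*Table 1: Cost of reaching an $\epsilon$-stationary point. Corollaries 1 and 2 give the ranges of $K$. Constants in the fixed-dimension rows depend on $d$.*

**Related Works.** Patel et al. [2] and Cheng et al. [3] obtain the exponents of STEM without logarithms or bounded gradient heterogeneity. Hessian similarity, an additional assumption, reduces the coefficient of $\epsilon^{-1}$ in the round bound [2, 4, 5]. Round lower bounds of order $\epsilon^{-1}$ appear in [2, 6, 7], and a sample lower bound of order $\epsilon^{-3/2}$ appears in [8]. All of these lower bounds use growing dimension.

For exact oracles in low dimension, the study of stationary points goes back to Vavasis [9]. Bubeck and Mikulincer [10] introduced gradient flow trapping. Hollender and Zampetakis [11] sharpened it and treated unbounded domains. Extensions cover a constant number of rounds [7] and higher-order smoothness [12], and Liu [13] studies the role of dimension for weakly convex problems. For $d\ge5$, trapping alone exceeds the sample budget of STEM even without noise.

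The second phase of SPOT is the parallel trap of [11], adapted to inexact values. We also use the SARAH/SPIDER estimator [14, 15], Heinrich's multilevel Monte Carlo idea [16], and median-of-means estimation [17]. The new step is to build, in a single round, a model of $f$ on a whole sphere within the sample budget that variance reduction already requires. Our lower bound draws on hidden valleys [9, 10], sequentially revealed secrets [19], and alternation between two groups of workers [18]. It nests valleys of different widths to keep the dimension fixed.

**Notations.** Norms are Euclidean, and $B(x,h)$ is a closed ball. Constants in $O(\cdot)$ may depend on $d$. The notation $\tilde O(\cdot)$ also hides a power of a logarithm, whose exponent may depend on $d$. We write

$$P_x(y)=f(x)+\langle\nabla f(x),y-x\rangle,\qquad D_x(y)=f(y)-P_x(y).$$

## 2 Preliminaries

The sample functions are jointly measurable and differentiable in $x$. We are given $x_1$ and $\Delta\ge f(x_1)-\inf f$, and we take $0<\epsilon\le L\Delta$. The following assumptions are those of [1].

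**Assumption 1 (Mean-squared smoothness).** For all $k,x,y$,
$$\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(y;\xi)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2 (Unbiasedness, variance and heterogeneity).** For all $k,k',x$, we have $\mathbb E\nabla f^{(k)}(x;\xi)=\nabla f^{(k)}(x)$ and
$$\mathbb E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^2\le\sigma^2,\qquad\|\nabla f^{(k)}(x)-\nabla f^{(k')}(x)\|\le\zeta.$$

By Jensen's inequality, $f$ is $L$-smooth.

**Definition 2.1 ($\epsilon$-stationary point).** A random output $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.

**Definition 2.2 (Sample complexity).** As in [1], an oracle call at WN $k$ returns $f^{(k)}(x;\xi)$ and $\nabla f^{(k)}(x;\xi)$, and a sample may be evaluated at two points. The sample complexity counts the calls of all WNs together.

**Definition 2.3 (Communication complexity).** In a round, the SN sends messages to the WNs, and each WN makes local, possibly adaptive, oracle calls and replies. The communication complexity is the number of rounds. We report message lengths separately.

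## 3 The SPOT algorithm and the trade-off analysis

We describe the algorithm in normalized units. Replace each sample function by $\frac{100L}{\epsilon}f^{(k)}\big(\frac{\sqrt\epsilon}{10L}x;\xi\big)$, rescale $x_1$ accordingly, and put

$$T=\frac{100L\Delta}{\epsilon},\qquad m=\frac{10\sigma}{\sqrt\epsilon},\qquad\bar m=\frac{10\sqrt{\sigma^2+\zeta^2}}{\sqrt\epsilon}.$$

The smoothness constant is now $1$, the initial gap is at most $T$, and the local variance is at most $m^2$. The goal becomes $\mathbb E\|\nabla f(\hat x)\|^2\le100$.

In these units, a variance-reduced method takes about $T$ steps of length one and spends about $m$ samples per step. SPOT takes steps of length $h\ge1$. Such a step needs the values of $f$ on a sphere of radius $h$, to accuracy about $h$. About $h^{(d-1)/2}$ tangent planes provide this accuracy. We estimate the *differences* between nearby tangent planes on a hierarchy of nets. The fine nets contain many points, but their differences have small variance.

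**Probes.** For a probe at $(c',c)$, the SN picks $k$ uniformly at random. WN $k$ draws a fresh $F=f^{(k)}(\cdot;\xi)$ and returns

$$Z(c',c)=\left(\nabla F(c)-\nabla F(c'),\ \frac{F(c)-F(c')-\langle\nabla F(c'),c-c'\rangle}{\|c-c'\|}\right)\in\mathbb R^{d+1},$$

with $Z(c,c)=0$. A probe costs two oracle calls.

To *estimate $(c',c)$ to accuracy $\eta$* means to estimate $\mathbb EZ(c',c)$ from independent probes by Lemma C.1, using the variance bound of Lemma A.1. The failure probability of each estimate is a number $\delta$ fixed in Lemma A.3.

> **Algorithm 1: MODEL$(x,S,H,e)$, for a nonempty compact $S\subseteq B(x,H)$**
>
> 1. Put $s_j=2^{-j}H$, and let $J\ge0$ be the least integer with $s_J^2\le e$.
> 2. Let $\mathcal N_0=\{x\}$. For $1\le j\le J$, let $\mathcal N_j$ be a maximal $s_j$-separated subset of $S$. Give each node $c\in\mathcal N_j$ a parent $c^-\in\mathcal N_{j-1}$ within distance $s_{j-1}$.
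> 3. For each such node, estimate $(c^-,c)$ to accuracy $e/(8Js_j)$. From the result $(\hat\gamma,\hat\gamma_0)$ form
> $$A_c(y)=\hat\gamma_0\|c-c^-\|+\langle\hat\gamma,y-c\rangle.$$
> 4. For $y\in S$, return $\hat D(y)=\min\sum_{j=1}^JA_{c_j}(y)$. The minimum is over root-to-leaf paths $c_0,\dots,c_J$ with $\|y-c_J\|\le s_J$.

All probes in Algorithm 1 can be issued at once, so it takes one round. Its output is lower semicontinuous, so the minima below are attained.

Set
$$R_1=\lceil T/h\rceil,\qquad R_2=d\big\lceil\log_{3/2}(2h\sqrt d)\big\rceil,\qquad E=\lfloor m/h\rfloor+1.$$

> **Algorithm 2: SPOT, with radius $h\in[1,T]$**
>
> **Descent phase.** For $r=1,\dots,R_1$, using one round each:
>
> 1. If $E$ divides $r-1$, let $v_r$ be the average of $\lfloor m^2/K\rfloor+1$ fresh gradients at $x_r$ from each WN. Otherwise, obtain $v_r$ by adding to $v_{r-1}$ the average of $\lfloor mh/K\rfloor+1$ fresh differences $\nabla f^{(k)}(x_r;\xi)-\nabla f^{(k)}(x_{r-1};\xi)$ from each WN.
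> 2. On $S_r=\partial B(x_r,h)$, form $M_r(y)=\langle v_r,y-x_r\rangle+\mathrm{MODEL}(x_r,S_r,h,h)(y)$.
> 3. Put $\mu_r=\max\{0,-\min_{S_r}M_r/h\}$. If $\mu_r>0$, let $x_{r+1}$ minimize $M_r$. Otherwise let $x_{r+1}=x_r$.
>
> **Selection.** Draw two independent uniform indices from $\{1,\dots,R_1\}$, and let $a$ be the one with smaller $\mu$. Set $y=x_a$, $\lambda=\mu_a+2$ and $\mathcal B=x_a+[-h,h]^d$. Throughout, $\mathcal T$ denotes $\mathcal B\cap B(x_a,h)$.
>
> **Trapping phase.** Repeat $R_2$ times, using one round each:
>
> 4. Let $\ell$ be the length of a longest side of $\mathcal B$, and put $e=\ell/(13R_2)$. Let $S$ be the intersection of $\mathcal T$ with the two hyperplanes that trisect this side. If $S$ is empty, go to step 7.
> 5. Estimate $(x_a,y)$ to accuracy $e/(2\sqrt d\,\ell)$, and let $\hat\gamma$ be the gradient part of the result. On $S$, form
> $$V(z)=\langle v_a+\hat\gamma,z-y\rangle+\mathrm{MODEL}(y,S,\sqrt d\,\ell,e/2)(z)+e+\lambda\|z-y\|.$$
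> 6. If $\min_SV\le0$, replace $y$ by a minimizer of $V$.
> 7. Remove from $\mathcal B$ the outer third farther from $y$, breaking ties arbitrarily. Increase $\lambda$ by $1/R_2$.
>
> **Return** $\hat x=y$.

### 3.1 Main results: convergence guarantees for SPOT

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. For all $d,K\ge1$ and $h\in[1,T]$, SPOT satisfies the following.*

*(i) Its output, in the original units, is $\epsilon$-stationary.*

*(ii) It uses $R=R_1+R_2$ rounds.*

*(iii) Each round contains at most $Q=\tilde O\big(h^{(d-1)/2}+q_d\big)$ probes, where*

$$q_d=\begin{cases}\min\{h,\bar m\}^2,&d\le3,\\ h\min\{h,\bar m\},&d=4,\\ 0,&d\ge5.\end{cases}$$

*The hidden factor depends only on $d$ and $\log T$.*

*(iv) On every run, the number of oracle calls is at most*

$$N=m^2+3(R_1-1)hm+2KR_1+2RQ. \tag{2}$$

The proof is in Appendix A. In the corollaries, $d,L,\Delta,\sigma,\zeta$ are fixed and $\epsilon\to0$.

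**Corollary 1 (Samples versus rounds).** *Let $K\le\epsilon^{-1/2}$.*

*(a) For $d\le3$, SPOT uses $\tilde O(\epsilon^{-1})$ samples and $O(\log(1/\epsilon))$ rounds.*

*(b) For $d=4$, it uses $\tilde O(\epsilon^{-3/2})$ samples and $O(\log(1/\epsilon))$ rounds.*

*(c) For $d\ge5$ and $\nu\in[\frac32,\frac{d-1}2]$, it uses $O(\epsilon^{-\nu})$ samples and $\tilde O\big(\epsilon^{-1+2(\nu-1)/(d-3)}\big)$ rounds. In particular, $O(\epsilon^{-3/2})$ samples and $\tilde O(\epsilon^{-1+1/(d-3)})$ rounds suffice.*

**Remark 1 (Optimality in low dimension).** The sample bound in (a) is optimal up to logarithms. For the losses $\frac L2\|x\|^2-\xi\langle e_1,x\rangle$ with Gaussian $\xi$ of variance $\sigma^2$, finding a stationary point requires estimating a Gaussian mean. This takes $\Omega(\sigma^2/\epsilon)$ samples.

**Remark 2 (Linear speedup).** Each WN makes at most $N/K$ calls in expectation. By Lemma C.2, the expected parallel oracle time is $O(N/K+R\log K)$. For $d\ge5$ and $\nu=3/2$, the speedup is therefore linear, up to logarithms, for all $K\le\epsilon^{-1/2-1/(d-3)}$.

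**Remark 3 (Data heterogeneity).** For $d\ge5$, the algorithm and its proof work with $\bar m=\infty$. The bound involving $\zeta$ in Assumption 2 can then be dropped.

**Remark 4 (Message length).** In each round, a WN exchanges an expected $O(1+Q/K)$ vectors of length at most $d+1$, whereas STEM exchanges $O(1)$ such vectors. The messages in Corollary 1 can therefore be longer than those of STEM. When there are many WNs, the next corollary saves rounds without this cost.

**Corollary 2 (Short messages).** *Let $d\ge5$ and $K=\lceil\epsilon^{-\alpha}\rceil$ with $0<\alpha<\frac12+\frac1{d-3}$. Then SPOT uses $O(\epsilon^{-3/2})$ samples and $\tilde O(\epsilon^{-1}K^{-2/(d-1)})$ rounds, and each WN exchanges an expected $O(1)$ vectors per round.*

### 3.2 A lower bound in fixed dimension

The next result allows arbitrary randomization, adaptive local calls, and messages of any length.

**Theorem 3.2.** *Fix $L,\Delta,\zeta>0$, $\nu\ge1$, $c\ge0$ and $d>32\nu+44$. For all sufficiently small $\epsilon$ and all $K\ge2$, the following holds. If an algorithm makes at most $\epsilon^{-\nu}\log^c(1/\epsilon)$ oracle calls in at most*

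$$\epsilon^{-1+(32\nu+44)/d}$$

*rounds, then its output fails to be $\epsilon$-stationary on some instance on $\mathbb R^d$. This instance has initial gap at most $\Delta$ and satisfies Assumptions 1 and 2 with $\sigma=0$.*

The proof is in Appendix B. For $\nu=3/2$ and $d>92$, the best possible saving in the round exponent lies between $1/(d-3)$ and $92/d$. For each fixed $\nu\ge3/2$ and large $d$, it is $\Theta(\nu/d)$.

## 4 Conclusion

Under the assumptions of STEM and with its sample budget, the optimal number of rounds in fixed dimension is $\epsilon^{-1+\Theta(1/d)}$. Logarithmically many rounds suffice for $d\le4$, and the sample complexity also improves for $d\le3$.

These results are asymptotic. The hidden factor in the probe count grows at least exponentially with $d$, so we claim no practical gain for large models. Theorem 3.2 shows that the saving in the exponent must vanish as $d$ grows. The exact exponent for $d\ge5$ remains open.

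# Appendix

Appendix A proves the guarantees for SPOT, Appendix B proves the lower bound, and Appendix C records two standard facts.

## A Proofs of Convergence Guarantees for SPOT

We work in normalized units, so $f$ is $1$-smooth and $T\ge100$.

### A.1 Preliminary lemmas

**Lemma A.1 (One probe).** *Let $(\gamma,\gamma_0)=\mathbb EZ(c',c)$. Then $\gamma=\nabla f(c)-\nabla f(c')$ and*

$$P_c(y)-P_{c'}(y)=\gamma_0\|c-c'\|+\langle\gamma,y-c\rangle. \tag{3}$$

*Moreover, $\mathbb E\|Z-\mathbb EZ\|^2\le2\min\{\|c-c'\|,2\bar m\}^2$.*

*Proof.* We have $\mathbb EF=f$ and $\mathbb E\nabla F=\nabla f$. This identifies $\gamma$ and gives $\gamma_0\|c-c'\|=D_{c'}(c)$. Expanding the two tangent planes yields (3).

Let $G=F-f$. Assumption 2 gives $\mathbb E\|\nabla G(x)\|^2\le\bar m^2$. Together with Assumption 1, this implies

$$\mathbb E\|\nabla G(x)-\nabla G(c')\|^2\le\min\{\|x-c'\|,2\bar m\}^2. \tag{4}$$

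This bounds the variance of the first part of $Z$. The centered last coordinate equals

$$\int_0^1\Big\langle\nabla G(c'+\tau(c-c'))-\nabla G(c'),\frac{c-c'}{\|c-c'\|}\Big\rangle\,d\tau.$$

The fundamental theorem of calculus applies because $G$ is differentiable and, by (4), its derivative is almost surely integrable on the segment. Jensen's inequality and (4) bound the second moment of this integral by $\min\{\|c-c'\|,2\bar m\}^2$. ∎

**Lemma A.2 (Model accuracy).** *If all estimates in $\mathrm{MODEL}(x,S,H,e)$ meet their accuracy, then $|\hat D(y)-D_x(y)|\le e$ for every $y\in S$.*

*Proof.* Fix $y$ and an admissible path. One exists because $\mathcal N_J$ is an $s_J$-net of $S$. Along the path,
$$\|c_j-c_{j-1}\|\le2s_j,\qquad\|y-c_j\|\le s_j+\dots+s_J\le2s_j.$$
By (3),
$$\big|A_{c_j}(y)-\big(P_{c_j}(y)-P_{c_{j-1}}(y)\big)\big|\le4s_j\cdot\frac e{8Js_j}=\frac e{2J}.$$
The sum along the path is therefore within $e/2$ of $P_{c_J}(y)-P_x(y)$. This also holds for $J=0$. Smoothness gives $|f(y)-P_{c_J}(y)|\le s_J^2/2\le e/2$. Every admissible sum is thus within $e$ of $D_x(y)$, and so is their minimum. ∎

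**Lemma A.3 (Number of probes).** *One can choose $\delta$ so that Theorem 3.1(iii) holds and, with probability at least $1-T^{-2}$, every estimate meets its accuracy.*

*Proof.* Every call to MODEL has $H=O(h)$ and $H/e=O(R_2)$. By the minimality of $J$,
$$2^J\le\max\{1,2H/\sqrt e\}=\tilde O(\sqrt h).$$
The set $S$ is a sphere of radius $H$, or lies in two hyperplane sections of a ball of radius $H$. A volume comparison gives $|\mathcal N_j|=O(2^{j(d-1)})$.

The total number of estimates therefore has a deterministic bound $A=T^{O(1)}$. Take $\delta=1/(AT^2)$, so that $\log(1/\delta)=O(\log T)$. Each estimate uses fresh probes, so a union bound gives the probability claim.

By Lemmas A.1 and C.1, the number of probes at level $j$ is

$$\tilde O\left(2^{j(d-1)}\Big(1+\frac{s_j^2\min\{s_j,\bar m\}^2}{e^2}\Big)\right)=\tilde O\left(2^{j(d-1)}+2^{j(d-3)}\min\{2^{-j}H,\bar m\}^2\right).$$

The first term is $\tilde O(h^{(d-1)/2})$. The second is at most

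- $\min\{H,\bar m\}^2$ if $d\le3$;
- $H\min\{H,\bar m\}$ if $d=4$;
- $2^{j(d-5)}H^2=\tilde O(h^{(d-1)/2})$ if $d\ge5$.

There are $O(\log T)$ levels. Since $\|y-x_a\|\le h$, the additional estimate in step 5 takes $\tilde O(1+\min\{h,\bar m\}^2)$ probes. This fits within the claimed bound in all three cases. ∎

**Lemma A.4 (Gradient error).** *Let $w_r=\|v_r-\nabla f(x_r)\|$. Then $\mathbb Ew_r^2\le2$. Over the descent phase, step 1 makes at most $m^2+3(R_1-1)hm+2KR_1$ calls.*

*Proof.* A refresh averages more than $m^2$ independent gradients, equally many from each WN. Its mean squared error is at most one.

At most $\lfloor m/h\rfloor$ difference updates follow before the next refresh. Since $\|x_r-x_{r-1}\|\le h$ on every run, each adds a conditionally centered error of variance at most $h^2/(mh)$. These errors are orthogonal and contribute at most one in total.

There are at most $1+(R_1-1)/E$ refreshes, each costing at most $m^2+K$ calls, and $m^2/E\le mh$. Every other round costs at most $2(mh+K)$ calls. Summing proves the count. ∎

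### A.2 Proof of Main Results: SPOT

Let $\mathcal E_1$ be the event that all estimates of the descent phase meet their accuracy. Let $\mathcal E\subseteq\mathcal E_1$ be the corresponding event for both phases. Write $\bar\mu$ and $\bar w$ for the averages of $\mu_r$ and $w_r$ over $r\le R_1$.

**Lemma A.5 (Descent).** *On $\mathcal E_1$, we have $\bar\mu\le2+\bar w$.*

*Proof.* By Lemma A.2, $|M_r(y)-(f(y)-f(x_r))|\le h(1+w_r)$ on $S_r$. Whether or not the iterate moves,
$$f(x_{r+1})\le f(x_r)-h\mu_r+h(1+w_r).$$
Sum over $r$ and use $f(x_1)-\inf f\le T\le hR_1$. ∎

**Lemma A.6 (Trapping).** *On $\mathcal E$, we have $\|\nabla f(\hat x)\|\le\mu_a+w_a+4$.*

*Proof.* Absorb the gradient error into the function
$$g(z)=f(z)+\langle v_a-\nabla f(x_a),z\rangle.$$
It is $1$-smooth and has the same remainders $D_y$ as $f$. The algorithm always keeps $y\in\mathcal T$. We show that it also maintains

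$$g(z)+\lambda\|z-y\|>g(y)\qquad\text{for all }z\in\partial\mathcal T. \tag{5}$$

Initially $\partial\mathcal T=S_a$. There Lemma A.2 gives $g(z)-g(x_a)\ge M_a(z)-h\ge-(\mu_a+1)h$, which proves (5).

Now consider one iteration, and let $y'$ be the point after step 6. Put
$$\Xi(z)=g(z)-g(y)+\lambda\|z-y\|.$$
Since $\nabla g(y)=v_a+\nabla f(y)-\nabla f(x_a)$, the two errors in step 5 contribute at most $e/2$ each. Hence $\Xi\le V\le\Xi+2e$ on $S$. In both outcomes of step 6,
$$\Xi(y')\le0,\qquad\Xi(y')\le\Xi(z)+2e\quad\text{for all }z\in S.$$
If $S$ is empty, these statements hold with $y'=y$.

The triangle inequality gives
$$g(z)+\lambda\|z-y'\|-g(y')\ge\Xi(z)-\Xi(y').$$
The right side is positive on the old boundary and at least $-2e$ on $S$. The new boundary lies in the union of the old boundary and the cut farther from $y'$. On that cut, $\|z-y'\|\ge\ell/6$. Increasing $\lambda$ by $1/R_2$ thus adds at least $13e/6>2e$ to the left side there. This restores (5).

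At the end, each side of $\mathcal B$ has length $2h(2/3)^{R_2/d}\le1/\sqrt d$, so $\mathcal T$ has diameter at most one. Also $\lambda=\mu_a+3$. By (5), a minimizer $z^*$ of $g+\lambda\|\cdot-y\|$ over $\mathcal T$ is an interior point. The penalty is $\lambda$-Lipschitz, so $\|\nabla g(z^*)\|\le\lambda$. Therefore $\|\nabla g(y)\|\le\mu_a+4$. Finally, $\|\nabla f-\nabla g\|=w_a$ everywhere. ∎

**Proof of Theorem 3.1.** Part (ii) holds by construction. Parts (iii) and (iv) follow from Lemmas A.3 and A.4.

For (i), let $a_1,a_2$ be the two sampled indices. Then $\mu_a^2\le\mu_{a_1}\mu_{a_2}$ and $w_a^2\le w_{a_1}^2+w_{a_2}^2$. Conditioning on the descent phase and using Lemmas A.4 and A.5,

$$\mathbb E[\mu_a^2\mathbf 1_{\mathcal E}]\le\mathbb E[\bar\mu^2\mathbf 1_{\mathcal E_1}]\le(2+\sqrt2)^2,\qquad\mathbb Ew_a^2\le4.$$

Lemma A.6 and Minkowski's inequality give
$$\mathbb E[\|\nabla f(\hat x)\|^2\mathbf 1_{\mathcal E}]\le(8+\sqrt2)^2<89.$$

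On every run, $\|\hat x-x_1\|\le R_1h\le2T$. Smoothness and the gap bound give $\|\nabla f(x_1)\|\le\sqrt{2T}$, so $\|\nabla f(\hat x)\|\le3T$. The complement of $\mathcal E$ therefore contributes at most $9$. The total is less than $100$, as required. ∎

**Proof of Corollaries 1 and 2.** Here $T=\Theta(\epsilon^{-1})$ and $m,\bar m=O(\epsilon^{-1/2})$.

For $d\le4$, take $h=T$. Then $R_1=1$, $R=O(\log T)$, and (2) becomes $m^2+2K+2RQ$. The bounds on $Q$ give (a) and (b).

For $d\ge5$, the first two terms of (2) are $O(\epsilon^{-3/2})$. Also
$$R=\tilde O(T/h),\qquad RQ=\tilde O\big(Th^{(d-3)/2}\big).$$
For (c), take $h=\epsilon^{-2(\nu-1)/(d-3)}/\log^C(1/\epsilon)$, with $C$ large enough that $RQ=O(\epsilon^{-\nu})$. The term $KR_1$ is $O(\epsilon^{-3/2})$.

For Corollary 2, take $h=K^{2/(d-1)}/\log^C(1/\epsilon)$, with $C$ large enough that $Q\le K$. The last two terms of (2) are then $\tilde O(\epsilon^{-1}K^{(d-3)/(d-1)})$. This is $o(\epsilon^{-3/2})$ by the restriction on $\alpha$.

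Both choices of $h$ lie in $[1,T]$ for small $\epsilon$. ∎

## B Proof of the Lower Bound

Notation in this appendix is independent of Appendix A.

The hard function contains a valley that alternates between wide rooms and narrow exits. The exits are placed at secret locations. In each room, a pointer to the exit becomes visible only at the end of a smaller valley of the same kind. Different rooms reuse the same coordinates, which keeps the dimension fixed.

### B.1 The construction

Fix $J\ge1$ and integers $d_1,\dots,d_J\ge1$. For a large number $D_*$, put
$$\ell_j=D_*^{(3/4)^{J+1-j}},\qquad1\le j\le J+1.$$
Constants $C$ may depend on $J$ and the $d_j$. Terms $o(1)$ refer to $D_*\to\infty$ and are uniform over all points and secrets.

Let $\psi(v)=\sqrt{1+\|v\|^2}$. Let $\theta(s)$ equal $0$ for $s\le0$, $\sin^2(\pi s/2)$ on $[0,1]$, and $1$ for $s\ge1$. Its derivative is Lipschitz and satisfies

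$$\theta'=\pi\sqrt{\theta(1-\theta)}\le\pi/2. \tag{6}$$

A *gadget of level $j$* is a pair of functions $(U,\beta)$ of the variables $v_1,\dots,v_j$, where $v_i\in\mathbb R^{1+2d_i}$. At level zero, $U=0$ and $\beta=1$. At level $j\ge1$, write

$$\ell=\ell_j,\qquad w=\ell^{2/3},\qquad D=w^2=\ell_{j+1},\qquad n=\lfloor\ell^{1/3}\rfloor,\qquad t_i=D+3i\ell.$$

Write $u=(v_1,\dots,v_{j-1})$, $v=v_j=(t,z_0,z_1)$, $z=(z_0,z_1)$ and $z_{[i]}=z_{i\bmod2}$. Take $n$ independent child gadgets $(U_i,\beta_i)$ of level $j-1$, all in the variables $u$. Independently draw *secrets* $b_1,\dots,b_n$ uniformly from $B(0,\ell/8)\subset\mathbb R^{d_j}$, and put $b_{-1}=b_0=0$. Each secret carries a weight $\omega_i\in[0,3]$, specified later.

For $\rho\ge w$ define
$$\chi_{b,\rho}(y)=1-\theta\Big(\frac{\|y-b\|-\rho}{w}\Big).$$
The *gate* of $b$ is $\chi_b=\chi_{b,w}$. It vanishes outside $B(b,2w)$.

*Stage $i$* is the interval $t_{i-1}\le t\le t_i$, for $1\le i\le n$. On it, put $s=(t-t_{i-1})/\ell$ and $\rho=w+\frac\ell2\theta(s)$, and define

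$$\Gamma(v)=\chi_{b_{i-1}}(z_{[i-1]})\Big[(1-\theta(s-1))\,\chi_{b_{i-2},\rho}(z_{[i]})+\theta(s-1)\,\chi_{b_i}(z_{[i]})\Big]. \tag{7}$$

We call $\chi_{b_{i-2},\rho}$ the *room* of stage $i$. Outside the stages, define

$$\Gamma(v)=\begin{cases}\theta(2+t/\ell)\,\chi_0(z_0)\,\chi_0(z_1),&t\le t_0,\\[2pt] \big(1-\theta(\frac{t-t_n-D}{\ell})\big)\,\chi_{b_{n-1}}(z_{[n-1]})\,\chi_{b_n}(z_{[n]}),&t\ge t_n.\end{cases}$$

Values and first derivatives agree at every junction.

Let $\kappa_i(t)=\theta(s)-\theta(s-2)$ on stage $i$, and zero elsewhere. The *pointer* to $b_i$ is $\Lambda_i=\ell-\psi(z_{[i]}-b_i)$. The gadget is

$$U=\Gamma\cdot\Big[a_j(t+D)+\sum_{i=1}^n\kappa_i(t)\big(U_i(u)+\omega_i\beta_i(u)\Lambda_i\big)\Big],\qquad\beta=\Gamma\cdot\theta\Big(\frac{t-t_n}{D}\Big). \tag{8}$$

The constant $a_j$ is chosen in the next lemma. On the support of $\Gamma$ we have $-2\ell\le t\le6D$ and $\|z\|\le2\ell$. On its part in stage $i$ we have $\|z_{[i]}-b_i\|\le3\ell/4+2w$, so $0\le\Lambda_i\le\ell$.

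### B.2 Preliminary lemmas

**Lemma B.1 (Regularity).** *The constants $a_j\ge2$ can be chosen independently of $D_*$, the secrets and the weights so that the following hold at level $j\ge1$.*

*(i) On the support of $\Gamma$, the $t$-derivative of the bracket in (8) lies in $[2,C]$.*

*(ii) $U\ge0$ and $0\le\beta\le1$. Both functions have Lipschitz gradients. For $p=0,1,2$, almost everywhere,*
$$\|\nabla^pU\|\le CD^{1-p/2},\qquad\|\nabla^p\beta\|\le CD^{-p/2}.$$

*(iii) $U$ is affine in the collection of all weights. Changing the weights changes $U$ by at most $3(\ell_1+\dots+\ell_j)$.*

*Proof.* We use induction on the level. The function $\chi_{b,\rho}$ varies only where $\|y-b\|\ge w$. Also $0\le\rho'\le\pi/4$ and $|\rho''|\le C/\ell$. Hence $\|\nabla^p\Gamma\|\le Cw^{-p}=CD^{-p/2}$, and the same bound holds for $\beta$.

For a child, the role of $D$ is played by $\ell$. The gradient and Hessian of $\Lambda_i$ have norm at most one. On the support of $\Gamma$ in stage $i$, the function $U_i+\omega_i\beta_i\Lambda_i$ is therefore nonnegative, and its $p$-th derivatives are at most $C\ell^{1-p/2}$. Since $|\kappa_i'|\le\pi/(2\ell)$, a large constant $a_j$ gives (i).

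On the support of $\Gamma$, the bracket in (8) is then nonnegative, with $p$-th derivatives at most $CD^{1-p/2}$. The product rule gives (ii).

Part (iii) follows from (8), because the $\beta_i$ do not depend on the weights and at most one $\kappa_i$ is nonzero at any point. ∎

**Lemma B.2 (Steep walls).** *Everywhere, $\Gamma(1-\Gamma)\le\sqrt3\,\ell\,\|\nabla\Gamma\|$.*

*Proof.* Call a $[0,1]$-valued function $X$ *steep* if
$$|\partial_tX|+\|\nabla_{z_0}X\|+\|\nabla_{z_1}X\|\ge X(1-X)/\ell.$$
By (6), each gate, room and time factor in $\Gamma$ is steep. If $X$ is steep, so is $1-X$. A product of steep functions of disjoint groups of the variables $t,z_0,z_1$ is steep, because $(1-X)+(1-Y)\ge1-XY$.

It remains to check the bracket in (7) for $s\ge1$. Where $\|z_{[i]}-b_i\|>2w$, it equals $(1-\theta(s-1))\chi_{b_{i-2},\rho}$, with $\rho$ constant. Where $\|z_{[i]}-b_i\|<3w$, the room equals one, so the bracket is $1-\theta(s-1)(1-\chi_{b_i})$. Both expressions are steep. ∎

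Put $\Psi_j=\psi(v_1)+\dots+\psi(v_j)$.

**Lemma B.3 (No early stationary point).** *Let all weights equal one. For a gadget of level $j\ge1$ and any $\lambda\in[0,D]$, the function $\Phi=\Psi_j-U-\lambda\beta$ satisfies*
$$\|\nabla\Phi\|\ge\tfrac12-o(1)\qquad\text{wherever }\beta<\tfrac12.$$

*Proof.* We use induction on $j$. Write $U+\lambda\beta=\Gamma W$, where $W$ is the bracket in (8) plus $\lambda\theta((t-t_n)/D)$. On the support of $\Gamma$,
$$W\ge D,\qquad\partial_tW\ge2,\qquad\|\nabla_vW\|\le C.$$
Furthermore,

$$\nabla_v\Phi=\nabla\psi(v)-\Gamma\nabla_vW-W\nabla\Gamma. \tag{9}$$

We use two facts about $\psi$. First, $\Gamma=1$ on $B(0,w)$, so $\|\nabla\psi(v)\|=1-o(1)$ wherever $\Gamma<1$. Second, on the support of $\Gamma$ with $t\ge t_0$ we have $\|z\|=o(t)$. There $\partial_t\psi=1-o(1)$ and $\nabla_z\psi=o(1)$.

If $\Gamma=0$, then $\nabla\Gamma=0$, and (9) proves the claim. So assume $\Gamma>0$. We may also assume $\|\nabla\Phi\|\le1$. Then (9) gives $\|\nabla\Gamma\|\le C/D$, and Lemma B.2 gives $\Gamma(1-\Gamma)\le C\ell/D=o(1)$. Three cases remain.

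*Case 1: $\Gamma=o(1)$.* For $t\le t_0$, the function $\Gamma$ is nonincreasing along rays from the origin. By (9),
$$\langle\nabla_v\Phi,v/\|v\|\rangle\ge1-o(1).$$
For $t\ge t_0$, we have $\partial_t\Gamma\le\|\nabla_z\Gamma\|$. Indeed, $\Gamma$ increases with $t$ only while a room expands, and then $\rho'\le1$. By (9),
$$\partial_t\Phi+\|\nabla_z\Phi\|\ge1-o(1).$$
In both situations $\|\nabla\Phi\|\ge1/\sqrt2-o(1)$.

*Case 2: $\Gamma=1-o(1)$ and $\partial_t\Gamma\ge0$.* Then $\partial_t\Phi\le1-2\Gamma=-1+o(1)$.

*Case 3: $\Gamma=1-o(1)$ and $\partial_t\Gamma<0$.* We cannot have $t>t_n+D$, since there $\beta=\Gamma>1/2$. The point therefore lies in some stage $i$, with $1<s<2$ and $\|z_{[i]}-b_i\|>w$. In particular $\kappa_i=1$.

Suppose first that $\beta_i(u)<1/2$, which requires $j\ge2$. We have
$$\nabla_u\Phi=\Gamma\,\nabla_u\big(\Psi_{j-1}-U_i-\Lambda_i\beta_i\big)+(1-\Gamma)\nabla\Psi_{j-1}.$$
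The induction hypothesis applies with $\lambda=\Lambda_i\in[0,\ell_j]$, and the last term is $o(1)$. This proves the claim.

Suppose instead that $\beta_i(u)\ge1/2$. Differentiate in the block $z_{[i]}$ along the unit vector $e$ pointing from $b_i$ to $z_{[i]}$. The gate of $b_i$ is nonincreasing in this direction. So is the room: wherever its gradient is nonzero,
$$\|z_{[i]}-b_{i-2}\|>\rho>\|b_i-b_{i-2}\|,$$
which implies $\langle z_{[i]}-b_{i-2},e\rangle>0$. Thus $\partial_e\Gamma\le0$. Since $\partial_e\Lambda_i=-1+o(1)$, equation (9) gives
$$\partial_e\Phi\ge\Gamma\beta_i(u)-o(1)\ge\tfrac12-o(1).\qquad∎$$

Order the secrets of a gadget recursively: first those of child 1, then $b_1$, then those of child 2, then $b_2$, and so on. Let the gadget of level $J$ have $M$ secrets, numbered in this order. Since $\ell_j^{1/3}=\ell_{j+1}/\ell_j$,

$$2^{-J}D_*/\ell_1\le M\le JD_*/\ell_1. \tag{10}$$

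A point *hits* a secret $b_i$ if its block $z_{[i]}$ at that level lies in $B(b_i,2w)$. Let $\Phi^\omega=\Psi_J-U$, with weights $\omega$. Let $\Phi^{\omega,p}$ be given by the same formulas, with the gates of all secrets numbered $p$ or higher replaced by zero. The pieces still match at the junctions, because deleting a gate also deletes all later ones.

**Lemma B.4 (Sequential discovery).** *The functions $\Phi^\omega$ and $\Phi^{\omega,p}$ agree near every point that hits no secret numbered $p$ or higher. If secret $p$ has weight zero, then $\Phi^{\omega,p}$ depends only on secrets $1,\dots,p-1$.*

*Proof.* The first claim follows from the supports of the gates.

For the second, note that a secret $b_i$ occurs in at most two places besides its own gate. One is the room of stage $i+2$, which is multiplied by the gate of the later secret $b_{i+1}$. The other is its pointer. Unless the secret is first in the whole order, its pointer is multiplied by the gate of its immediate predecessor:

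- At level $j\ge2$, the predecessor is the last secret of child $i$. Its gate is a factor of $\beta_i$.
- At level one with $i\ge2$, the predecessor is $b_{i-1}$. Its gate is a factor in (7).
- At level one with $i=1$, take the nearest ancestor in which the branch passes through a child $i'\ge2$. The predecessor is that ancestor's secret $b_{i'-1}$. Its gate is a factor of the ancestor's $\Gamma$ on stage $i'$.

After the deletion, the only possible occurrence of a secret numbered $p$ or higher is thus the pointer to secret $p$. Its weight is zero. ∎

### B.3 Proof of Theorem 3.2

**Dimension.** Let $J$ be the largest integer with $(24\nu+33)(4/3)^J\le d$. Then $J\ge1$ and

$$(3/4)^J<(32\nu+44)/d. \tag{11}$$

Take $d_j=\lceil3(\nu+1)(4/3)^{J+1-j}\rceil$. Since $J\le3((4/3)^J-1)$,

$$\sum_{j=1}^J(1+2d_j)\le3J+24(\nu+1)\big((4/3)^J-1\big)\le d.$$

The functions below ignore any remaining coordinates.

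A fixed point hits a given secret of level $j$ with probability at most $(16\ell_j^{-1/3})^{d_j}\le CD_*^{-\nu-1}$. By (10), it hits some secret with probability at most

$$\pi_*=CD_*^{-\nu}/\ell_1. \tag{12}$$

**The instance.** Split the WNs into two groups, each containing at least $K/3$ of them. One group owns the odd-numbered secrets and the other owns the even-numbered ones. A WN in a group of size $K'$ puts weight $K/K'\le3$ on the secrets its group owns, and weight zero on the rest. Call its function $\Phi^{(k)}$. By Lemma B.1(iii), the average of these functions is the function $\Phi$ with all weights equal to one.

By Lemma B.1, each $\Phi^{(k)}$ is $C_0$-smooth for a constant $C_0$, and $\Phi(0)-\inf\Phi\le CD_*$. Start at the origin and use the noiseless losses

$$f^{(k)}(x)=\frac{36C_0\epsilon}{L}\,\Phi^{(k)}\Big(\frac{Lx}{6C_0\sqrt\epsilon}\Big).$$

They are $L$-smooth, and their gradients are $6\sqrt\epsilon\,\nabla\Phi^{(k)}$. Take $D_*=c_0L\Delta/\epsilon$, with the constant $c_0$ small enough that the gap is at most $\Delta$.

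The difference $g=\Phi^{(k)}-\Phi^{(k')}$ is $2C_0$-smooth, and $|g|\le CD_*^{3/4}$ by Lemma B.1(iii). Hence
$$\|\nabla g\|^2\le4C_0(\sup g-\inf g)\le CD_*^{3/4}.$$
After scaling, the heterogeneity is $O(\epsilon^{1/8})$. This is at most $\zeta$ for small $\epsilon$.

**The algorithm.** Let it use $N$ calls and $R$ rounds, within the stated budgets. By (10) and (11), $2R\le M$ for small $\epsilon$. We may merge each group into a single worker, since its members hold the same function and merging only helps the algorithm. We also fix the algorithm's random seed.

Consider a modified run in which each of the two workers is stopped after $N$ calls. In round $r$, answer a worker's calls using the rescaled $\Phi^{\omega,p}$, where $p\in\{2r-1,2r\}$ is the index it does not own.

By Lemma B.4, all answers in earlier rounds, and this worker's answers in the current round, depend only on secrets numbered below $p$. Whether it makes a given call in this round, and where, is therefore independent of secrets $p,\dots,M$. Summing (12) over the round in which a call occurs, each of the at most $2N$ calls hits a deleted secret with probability at most $\pi_*$. Similarly, the output is independent of secret $M$ and hits it with probability at most $\pi_*$.

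Since $\ell_1$ is a fixed positive power of $D_*$,
$$(2N+1)\pi_*=O\big(\log^c(1/\epsilon)/\ell_1\big)=o(1).$$
If none of these hits occurs, Lemma B.4 and induction over the calls show that the true run equals the modified run. Its output misses secret $M$, so $\beta=0$ there. Lemma B.3 with $\lambda=0$ gives $\|\nabla\Phi\|\ge1/3$, and hence $\|\nabla f(\hat x)\|^2\ge4\epsilon$.

Averaging over the secrets and the seed gives $\mathbb E\|\nabla f(\hat x)\|^2\ge(4-o(1))\epsilon$. For small $\epsilon$, some fixed choice of the secrets therefore has $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon$. ∎

## C Useful lemmas

**Lemma C.1 (Median of means [17]).** *Suppose $\mathbb E\|Z-\mathbb EZ\|^2\le V$ and $0<\delta\le1/2$. From $O\big((1+V/\eta^2)\log(1/\delta)\big)$ independent copies of $Z$, one can estimate $\mathbb EZ$ within $\eta$ with probability at least $1-\delta$.*

*Proof.* Form $\lceil8\log(1/\delta)\rceil$ group means, each from $\lfloor36V/\eta^2\rfloor+1$ copies. By Chebyshev's inequality, each is within $\eta/3$ of $\mathbb EZ$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this close with probability at least $1-\delta$.

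Return a group mean that lies within $2\eta/3$ of more than half of the group means, or zero if there is none. On the event above such a mean exists, and any such mean is within $\eta$ of $\mathbb EZ$. ∎

**Lemma C.2 (Load balancing).** *If at most $Q$ probes are assigned independently and uniformly to $K$ WNs, the expected largest load is at most $\log K+2Q/K$.*

*Proof.* The load $X_k$ satisfies $\mathbb E\exp(X_k)\le(1+2/K)^Q\le\exp(2Q/K)$. By Jensen's inequality, $\mathbb E\max_kX_k\le\log\sum_k\mathbb E\exp(X_k)$, which gives the bound. ∎
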